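# Learning discontinuous transport maps: batch size and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps are learned from samples, often through minibatches. Sharp rates for their squared error are known when the map is Lipschitz or the target has finitely many atoms. We treat arbitrary compactly supported targets, with a source density bounded above and below. In dimension $d\ge3$, the worst-case squared error of the minibatch plan with batch size $m$, and of its barycentric map, is of order exactly $m^{-1/d}$. This is the square root of the rate for Lipschitz maps. No method does much better: the minimax risk from $n$ samples is $n^{-1/d}$ up to a factor $(\log n)^3$, even if the source is known and the target is nearly uniform on two known boxes. The lower bounds rest on an identity that ties the position of a discontinuity to fine oscillations of the densities far away from it.

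## 1 Introduction

Many learning tasks ask for a map that carries a source distribution $\alpha$ onto a target distribution $\beta$. The optimal transport (OT) map $T$ for the quadratic cost is a canonical choice. In practice it is approximated by matching samples. Flow matching, for instance, is often trained on pairs obtained by solving assignment problems between minibatches [Pooladian et al., 2023a; Tong et al., 2024].

Most statistical guarantees assume that $T$ is Lipschitz. This fails as soon as a connected source is sent to separated clusters. Pooladian et al. [2023b] found the minimax rate for finitely supported targets and left general discontinuous maps open. The convergence rates of Boïté et al. [2026] and Jeon [2026] for the minibatch plan also concern finitely supported targets.

In this paper we determine both exponents for arbitrary bounded targets. Section 2 reviews earlier bounds. Section 3 defines the minibatch map, explains the main phenomenon on an example and states the results. All proofs are in the supplementary material.

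## 2 Transport maps and their estimation

**Brenier maps.** Suppose that $\alpha$ has a density and both measures have compact support. The optimal coupling is then unique and is induced by $T=\nabla\varphi$ with $\varphi$ convex. Conversely, a gradient of a convex function that pushes $\alpha$ to $\beta$ is optimal [Brenier, 1991].

**Regular and semidiscrete maps.** Hütter and Rigollet [2021] obtained minimax rates for smooth maps. For bi-Lipschitz maps the squared $L^2$ risk is of order $n^{-2/d}$ in high dimension, up to logarithms [Manole et al., 2024]. For a fixed number of target atoms it is $n^{-1/2}$ [Pooladian et al., 2023b]. To our knowledge, the larger of these two was the best lower bound for general targets.

**Bounds without regularity.** Quantitative stability of $T$ gives upper bounds for all targets [Delalande and Mérigot, 2023]. For a uniform source, the sharp stability exponent in $W_2$ is $1/3$ [OpenAI, 2026], which yields a squared error $n^{-2/(3d)}$ for $d\ge5$. One can also convert an excess transport cost into an error on the map, as in recent work of Mérigot [2026] and Cazelles et al. [2026]. Our Lemma 2 is of this type, and Lemma 1 is a variant of an estimate of Carlier et al. [2025]. We claim no novelty for these two lemmas.

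Combined with known rates for the empirical cost [Chizat et al., 2020; Manole and Niles-Weed, 2024], Lemma 2 gives $n^{-1/d}$ for $d\ge5$, but only $n^{-1/4}$ for $d\le3$. We improve the rate in low dimension. Our main contribution is to show that the square root lost in this conversion cannot be recovered.

**Minibatch transport.** Fatras et al. [2020] proved that the average of optimal minibatch plans has exactly the prescribed marginals. We use the population form of this property in both our upper bound and our minibatch lower bound. Boïté et al. [2026] proved consistency as the batch size grows, with rates in the semidiscrete case. Jeon [2026] obtained sharp asymptotics in that case.

## 3 Minibatch maps for arbitrary targets

### 3.1 Notations and definitions

**Notations.** Let $\Omega\subset\mathbb R^d$ be a convex body with uniform distribution $\alpha_0$. Fix $\Lambda>1$ and $M>0$. Let $\mathcal P$ be the set of pairs of probability measures $(\alpha,\beta)$ with
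$$\Lambda^{-1}\alpha_0\le\alpha\le\Lambda\alpha_0,\qquad \operatorname{supp}\beta\subset B(0,M).$$
Balls are closed. We take $\varphi$ convex and $M$-Lipschitz on $\mathbb R^d$. Constants $c,C>0$ depend only on $\Omega,\Lambda,M$ and may change from line to line. For $m\ge2$, put
$$h_m=m^{-1/2}\ \ (d=1),\qquad h_m=\sqrt{\log m/m}\ \ (d=2),\qquad h_m=m^{-1/d}\ \ (d\ge3).$$

**Definition 1 (Minibatch cost, plan and map).** Draw $X_1,\dots,X_m\sim\alpha$ and $Y_1,\dots,Y_m\sim\beta$ independently. Let $\sigma$ be uniform among the permutations minimizing $\frac1{2m}\sum_i|X_i-Y_{\sigma(i)}|^2$. The cost $U_m$ is the expected minimum. The plan $\pi_m$ is the law of $(X_1,Y_{\sigma(1)})$. The barycentric map is $T_m(x)=\mathbb E[Y_{\sigma(1)}\mid X_1=x]$.

The index $m=\infty$ denotes the population objects: $U_\infty=\frac12W_2^2(\alpha,\beta)$, the optimal plan $\pi_\infty$, $T_\infty=T$ and $\varphi_\infty=\varphi$. We set $h_\infty=0$.

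**Definition 2 (Single-batch estimator).** Let $\hat T_m=\nabla\hat\varphi_m$, where
$$\hat\varphi_m(x)=\max_\sigma\Big\{x\cdot Y_{\sigma(1)}+\sum_{i\ge2}X_i\cdot Y_{\sigma(i)}\Big\}.$$

This estimator inserts the query point in the source batch and returns its match. It has no tuning parameter. The same device underlies the replica–surrogate matching of Hartline et al. [2011].

### 3.2 Illustration on a simple example

This subsection is informal. Split the cube $[-1,1]^d$ in two with the map
$$T_0(x)=x+\operatorname{sgn}(x_1)e_1 .$$
A sample of size $n$ resolves distances down to $\varepsilon=n^{-1/d}$. An error of size $\varepsilon$ inside each half contributes $\varepsilon^2$ to the squared loss. An error of size $\varepsilon$ in the position of the cut contributes $\varepsilon$.

One might expect the cut to be located much more accurately, since sampling errors average out. Now add small bumps of radius $\varepsilon$ to both densities, far from the cut. Aligning the source bumps with the target bumps saves a cost of order $\varepsilon^2$ over a distance $\varepsilon$. Partly aligned bumps therefore exert a force of order $\varepsilon$, which moves the cut by the same order. This force depends on the individual bump heights, which the sample cannot resolve.

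### 3.3 Basic properties

**Proposition 1.** *The plan $\pi_m$ is a coupling of $\alpha$ and $\beta$ with cost $U_m$. Moreover $T_m=\nabla\varphi_m$ almost everywhere on $\Omega$, where $\varphi_m=\mathbb E\hat\varphi_m$, and*
$$\int|T_m-T|^2d\alpha\le\int|y-T(x)|^2d\pi_m=\mathbb E\int|\hat T_m-T|^2d\alpha. \tag{1}$$

The minibatch plan thus shares two properties with the optimal one: exact marginals, and a conditional mean that is a gradient. This lets us treat finite and infinite $m$ together.

### 3.4 Asymptotic convergence

**Theorem 1 (Upper bound).** *For all $d\ge1$, $m\ge2$ and $(\alpha,\beta)\in\mathcal P$,*
$$0\le U_m-U_\infty\le Ch_m^2,\qquad \int|y-T(x)|\,d\pi_m\le Ch_m .$$
*In particular, the three quantities in (1) are at most $Ch_m$.*

The proof joins the two samples by a flow whose moments are controlled at every point. This pointwise control allows the Hessian of $\varphi$ to be a singular measure. Both displayed bounds are attained, up to constants, when $\alpha=\beta$ is uniform on a cube, by the classical matching rates (see Ajtai et al. [1984] for $d=2$).

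The bound on the squared error only uses $|y-T(x)|\le2M$. It is nevertheless sharp.

**Theorem 2 (Exact batch size rate).** *Let $d\ge3$ and $\Omega=[-1,1]^d$. For every sufficiently large $m$ there is a pair $(\alpha,\beta)\in\mathcal P$ with*
$$\int|T_m-T|^2d\alpha\ge c\,m^{-1/d}.$$
*Hence the supremum over $\mathcal P$ of each quantity in (1) is of order $m^{-1/d}$.*

Since $T_m$ is an expectation, this error is a bias, and averaging more batches does not reduce it. In the worst case, a squared error $\delta$ requires batches of size $\delta^{-d}$.

### 3.5 Minimax estimation

**Theorem 3 (Lower bound for all estimators).** *Let $d\ge3$ and $\Omega=[-1,1]^d$. For every sufficiently large $n$ there is a source $\alpha$ such that every estimator $\hat T$, built from $\alpha$ itself and $n$ samples of $\beta$, satisfies*
$$\sup_{\beta:(\alpha,\beta)\in\mathcal P}\mathbb E\int|\hat T-T|^2d\alpha\ge c\,\frac{n^{-1/d}}{(\log n)^3}.$$

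All targets in the proof are supported on the two boxes forming $T_0(\Omega)$. Their densities can be taken within any fixed factor of uniform.

**Corollary 1.** *On the cube with $d\ge3$, and with $n$ samples from each distribution,*
$$c\,\frac{n^{-1/d}}{(\log n)^3}\le\inf_{\hat T}\sup_{(\alpha,\beta)\in\mathcal P}\mathbb E\int|\hat T-T|^2d\alpha\le Cn^{-1/d}$$
*for large $n$. The estimator $\hat T_n$ achieves the upper bound.*

For $d\le2$, Theorem 1 matches the semidiscrete lower bound $n^{-1/2}$, exactly when $d=1$ and up to $\sqrt{\log n}$ when $d=2$.

## 4 Conclusion

For $d\ge3$, a single discontinuity changes the exponent of OT map estimation from $2/d$ to $1/d$, and plain minibatch matching achieves this exponent. We have not determined the logarithmic factor in the minimax risk. Our lower bounds also use a source density that oscillates at the sampling scale. They do not exclude a faster rate for a fixed smooth source, such as a uniform or Gaussian one.

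# Supplementary material

**Outline.** Section A proves Proposition 1 and Theorem 1. Section B constructs a family of hard instances and proves Theorems 2 and 3.

## A Upper bounds

### A.1 Basic properties

*Proof of Proposition 1.* The pairs $(X_i,Y_{\sigma(i)})$ are exchangeable, so $\pi_m=\mathbb E\frac1m\sum_i\delta_{(X_i,Y_{\sigma(i)})}$. This gives its marginals and its cost.

An optimal $\sigma$ maximizes $\sum_iX_i\cdot Y_{\sigma(i)}$, so $Y_{\sigma(1)}\in\partial\hat\varphi_m(X_1)$. The point $X_1$ has a density and is independent of $\hat\varphi_m$. Hence $Y_{\sigma(1)}=\hat T_m(X_1)$ almost surely, which proves the equality in (1). Since $\hat\varphi_m$ is $M$-Lipschitz, Fubini's theorem and dominated convergence give $T_m=\mathbb E\nabla\hat\varphi_m=\nabla\varphi_m$ almost everywhere. The inequality in (1) is Jensen's. ∎

### A.2 Two estimates for convex functions

Define
$$\omega(x,r)=\operatorname{diam}\partial\varphi(B(x,r)),\qquad S(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0 .$$
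The difference $\frac12|x-y|^2-S(x,y)$ is a function of $x$ plus a function of $y$, and $S(x,T(x))=0$. Therefore
$$U_m-U_\infty=\int S\,d\pi_m=\mathbb E\min_\sigma\frac1m\sum_iS(X_i,Y_{\sigma(i)}). \tag{2}$$

**Lemma 1.** *For every $r>0$, $\int_\Omega\omega(x,r)\,dx\le Cr$.*

*Proof.* Since $\omega\le2M$, we may assume $r<1$. Normalize $\varphi(0)=0$, and let $A$ denote averaging over balls of radius $4r$.

At a differentiability point $x$, the function $g(z)=\varphi(x+z)-\varphi(x)-T(x)\cdot z$ is convex and nonnegative. Its subgradients on $B(0,r)$ thus have norm at most $r^{-1}\sup_{B(0,2r)}g$. For $|z|\le2r$, Jensen's inequality on $B(z,2r)\subset B(0,4r)$ gives $g(z)\le2^d(Ag)(0)$. Hence
$$\omega(x,r)\le2^{d+1}r^{-1}(A\varphi-\varphi)(x).$$
Fix a smooth compactly supported $\chi\ge\mathbf 1_\Omega$. As $A\varphi\ge\varphi$ everywhere,
$$\int_\Omega(A\varphi-\varphi)\le\int\chi\,(A\varphi-\varphi)=\int(A\chi-\chi)\,\varphi\le Cr^2.\qquad∎$$

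**Lemma 2.** *For every coupling $\pi$ of $\alpha,\beta$ and every $r>0$,*
$$\int|y-T(x)|\,d\pi\le r^{-1}\int S\,d\pi+Cr .$$

*Proof.* For any unit vector $e$,
$$S(x,y)\ge r\,y\cdot e-\varphi(x+re)+\varphi(x)\ge r\,(y-T(x))\cdot e-r\,\omega(x,r).$$
Maximize over $e$, integrate and apply Lemma 1. ∎

### A.3 Proof of Theorem 1

Write $h=h_m$. It suffices to show that (2) is at most $Ch^2$, since Lemma 2 with $r=h$ then gives the rest. We may assume $m\ge3$ and $h\le1/2$, because $U_m\le C$. We follow the flow approach to random matching [Ambrosio et al., 2019; Ledoux, 2017], with a weight adapted to $\varphi$.

**Step 1: a weight.** Write $Y_j=T(X_j')$, where $(X_j')$ is a second sample from $\alpha$. Set
$$a(z)=h^{-1}\sum_{j\ge0}4^{-j}\omega(z,2^jh).$$
Lemma 1 gives $\int_\Omega a\le C$. For $R\ge h$, choosing $j$ with $2^{j-1}h<R\le2^jh$ gives $\omega(z,R)\le4R^2a(z)/h$. So for differentiability points $x,x'\in B(z,R)$,
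$$S(x,T(x'))\le(T(x)-T(x'))\cdot(x-x')\le8a(z)R^3/h. \tag{3}$$

**Step 2: a flux.** Let $D=\operatorname{diam}\Omega$ and let $f$ be the density of $\alpha$. For $y\in\Omega$ and $r\in(0,1]$, let $k_{y,r}$ be the density of $(1-r)y+rZ$ with $Z\sim\alpha_0$. It is supported in $\Omega\cap B(y,Dr)$ and bounded by $Cr^{-d}$.

Put $j_{y,r}(x)=k_{y,r}(x)(x-y)/r$. For smooth $\zeta$ we have $\frac d{dr}\int\zeta k_{y,r}=\int\nabla\zeta\cdot j_{y,r}$. With $X\sim\alpha$, define
$$\rho=\frac1m\sum_ik_{X_i,h},\qquad J=\mathbb E\int_0^1j_{X,r}\,dr-\frac1m\sum_i\int_h^1j_{X_i,r}\,dr .$$
Since $k_{y,1}$ does not depend on $y$, we get $\int\zeta(\rho-f)=\int\nabla\zeta\cdot J$.

For $r\le1/2$, the density $\mathbb Ek_{X,r}$ of $(1-r)X+rZ$ is at most $C$. Thus $\mathbb E\rho\le C$ and $|\mathbb EJ|\le Ch$. Also
$$\Big|\int_h^1j_{y,r}(x)\,dr\Big|\le C|x-y|\int_{\max(h,|x-y|/D)}^\infty r^{-d-1}dr\le C(h+|x-y|)^{1-d}.$$
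So $J(x)-\mathbb EJ(x)$ is a sum of independent centered vectors, each bounded by $Ch^{1-d}/m\le Ch$. Their total variance is at most
$$\frac Cm\int_\Omega(h+|x-y|)^{2-2d}dy\le Ch^2 ,$$
by the definition of $h_m$ in each dimension. Expanding the fourth moment gives $\mathbb E|J(x)|^4\le Ch^4$. Hence $\mathbb E|J(x)|^3\le Ch^3$, uniformly in $x$. Define $\rho',J'$ in the same way from $(X_j')$.

**Step 3: a coupling.** Fix the samples. Put $\rho_t=(1-t^3)\rho+t^3f$ for $t\in[0,1]$. This solves the continuity equation with velocity $v_t=-3t^2J/\rho_t$. Since $\rho_t\ge ct^3$ on $\Omega$, we have $\rho_t|v_t|^3\le C|J|^3$. Continue symmetrically from $f$ to $\rho'$ for $t\in[1,2]$.

We use the superposition principle [Ambrosio et al., 2008, Theorem 8.2.1]. It states that a weakly continuous probability solution of the continuity equation with $\iint|v_t|^3\rho_t<\infty$ is represented by a random absolutely continuous curve $\gamma$, with $\gamma_t\sim\rho_t$ and $\dot\gamma_t=v_t(\gamma_t)$ for almost every $t$.

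Given $\gamma$, draw an index $i$ with probability $k_{X_i,h}(\gamma_0)/(m\rho(\gamma_0))$. Draw $j$ likewise from $\gamma_2$ and the second sample. Each index is uniform, so $(X_i,X_j')$ couples the two empirical measures.

Both points lie in $B(\gamma_t,R)$ for every $t$, where $R=(D+1)h+\int_0^2|\dot\gamma_t|dt$. By (3) and Hölder's inequality,
$$S(X_i,Y_j)\le\frac{8R^3}h\inf_ta(\gamma_t)\le C\int_0^2a(\gamma_t)\Big(h^2+\frac{|\dot\gamma_t|^3}h\Big)dt .$$
By Birkhoff's theorem, the best permutation costs no more than this coupling. The minimum in (2) is therefore at most
$$C\int_\Omega a\,\Big[h^2(\rho+\rho'+f)+\frac{|J|^3+|J'|^3}h\Big].$$
The weight $a$ is deterministic. By Step 2, the expectation is at most $Ch^2\int_\Omega a\le Ch^2$. ∎

## B Lower bounds

### B.1 Construction

Let $\Omega=[-1,1]^d$ with $d\ge3$. Dilating $\beta$ multiplies $T$ and $T_m$ by the same factor, so we may assume $M=\sqrt d+1$. Write $s_0(x)=\operatorname{sgn}(x_1)$, so that $T_0=\nabla(\frac12|x|^2+|x_1|)=x+s_0e_1$.

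**A circulating field.** With $\kappa=\pi/2$, define the harmonic functions
$$v_\pm(x)=\pm\cosh\big(\kappa(1\mp x_1)\big)\sin(\kappa x_2).$$
Let $w=\nabla v_+$ on $\{x_1>0\}$ and $w=\nabla v_-$ on $\{x_1<0\}$. This field is divergence free in each half and tangent to $\partial\Omega$. Its first component $w_1=-\kappa\sinh(\kappa(1-|x_1|))\sin(\kappa x_2)$ is continuous across $x_1=0$. Hence
$$\int w\cdot\nabla\zeta\,d\alpha_0=0\quad\text{for every Lipschitz }\zeta\text{ on }\Omega. \tag{4}$$
On $Q=[1/4,1/2]^d$ we have $1<|w|<3$.

**Bumps.** Let $b(x)=1$ if $|x|^d\le1/2$, let $b(x)=-1$ if $1/2<|x|^d<1$, and let $b=0$ elsewhere. This function is radial with integral zero. It will act as a neutral inclusion, like Hashin's coated spheres in the theory of composites.

For small $\varepsilon$, choose $N\asymp\varepsilon^{-d}$ disjoint cubes $Q_i\subset Q$ of side $16\varepsilon$, with centers $p_i$. For $t\in[0,2\varepsilon]$, put
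$$b_i^t(x)=b\big((x-p_i-t\,w(p_i))/\varepsilon\big).$$
This function is supported in $Q_i$, and $b_i^0$ and $b_i^{2\varepsilon}$ have disjoint supports.

Let $\eta=\min(1/2,1-1/\Lambda)$. For heights $\theta_i,\theta_i'\in[-\eta,\eta]$, define
$$\alpha^t=\Big(1+\sum_i\theta_ib_i^t\Big)\alpha_0,\qquad\tilde\beta=\Big(1+\sum_i\theta_i'b_i^0\Big)\alpha_0,\qquad\beta=(T_0)_\#\tilde\beta .$$
Then $(\alpha^t,\beta)\in\mathcal P$.

**Reduced cost.** For $x\in\Omega$ and $y\in\operatorname{supp}\beta$, write
$$s=\operatorname{sgn}(y_1),\qquad z=y-se_1,\qquad\xi=z-x .$$
Expanding the square gives
$$\tfrac12|x-y|^2=\Gamma(x,y)-|x_1|+|z_1|+\tfrac12,\qquad\Gamma=\tfrac12|\xi|^2+|x_1|\,|s-s_0(x)| .$$
The bumps annihilate affine functions, so $\int|x_1|d\alpha^t=\int|z_1|d\tilde\beta$. For the pair $(\alpha^t,\beta)$ and $m\le\infty$, we can therefore define
$$V_m(t)=U_m-\tfrac12=\int\Gamma\,d\pi_m .$$

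The measures $\alpha^t$ and $\tilde\beta$ give the same mass to each $Q_i$ and agree outside these cubes. Coupling them within the cubes gives $V_\infty(t)\le C\varepsilon^2$. By Theorem 1, $V_m(t)\le C\delta^2$, where $\delta=\max(\varepsilon,h_m)$. Consequently
$$\int|\xi|^2d\pi_m\le C\delta^2,\qquad\int|x_1||s-s_0|\,d\pi_m\le C\delta^2,\qquad\int|s-s_0|\,d\pi_m\le C\delta. \tag{5}$$
The third bound follows from the second by splitting at $|x_1|=\delta$.

Let $s_m(x)$ and $\xi_m(x)$ be the conditional means of $s$ and $\xi$ given $x$ under $\pi_m$, for $2\le m\le\infty$. Then
$$T_m(x)=x+\xi_m(x)+s_m(x)e_1,\qquad\int_Q|s_m-s_0|\,d\alpha_0\le C\delta^2, \tag{6}$$
where the bound uses (5) and $x_1\ge1/4$ on $Q$.

### B.2 The two end positions

Normalize $1+\theta b$ to a probability density on the unit ball. The quantile function $q_\theta$ of the radius has two branches, which meet at $u_\theta=(1+\theta)/2$:
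$$q_\theta^-(u)=\Big(\frac u{1+\theta}\Big)^{1/d}\ \ (u\le u_\theta),\qquad q_\theta^+(u)=\Big(\frac{u-\theta}{1-\theta}\Big)^{1/d}\ \ (u\ge u_\theta).$$
Put $\Phi(\theta,\theta')=c_d\int_0^1(q_\theta-q_{\theta'})^2du$, where $c_d=2^{-d-1}|B(0,1)|$. This is positive when $\theta\ne\theta'$.

**Lemma 3.**
$$V_\infty(2\varepsilon)-V_\infty(0)=\varepsilon^{d+2}\sum_i\big[\Phi(\theta_i,0)+\Phi(0,\theta_i')-\Phi(\theta_i,\theta_i')\big].$$

*Proof.* At $t=0$ and at $t=2\varepsilon$, the measures $\alpha^t$ and $\tilde\beta$ agree outside a family of disjoint closed balls. On each ball both are radial and have the same mass. Let $P$ be the increasing radial rearrangement on each ball and the identity elsewhere.

The map $P$ fixes the boundary spheres. It is the gradient of $g=\frac12|x|^2+\sum_Bg_B$, where each $g_B$ is $C^1$, radial and supported in its ball $B$. Each function $\frac12|x|^2+g_B$ is convex, because the rearrangement is increasing. So $g$ is locally convex, hence convex.

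The map $T_0\circ P=\nabla(g+|x_1|)$ pushes $\alpha^t$ to $\beta$ and is therefore optimal. Along it, $\Gamma=\frac12|P(x)-x|^2$. The cube $Q_i$ contributes $\varepsilon^{d+2}\Phi(\theta_i,\theta_i')$ at $t=0$, and $\varepsilon^{d+2}[\Phi(\theta_i,0)+\Phi(0,\theta_i')]$ at $t=2\varepsilon$. ∎

### B.3 The derivative of the cost locates the cut

We have no formula for the map at intermediate $t$. The next identity takes its place. Let $G=\frac12(v_+-v_-)-w_1$, a fixed bounded function on $\Omega$, and put
$$L_m(t)=\int G\,(s_m-s_0)\,d\alpha_0 .$$

**Lemma 4.** *For $2\le m\le\infty$, the function $V_m$ is Lipschitz, and for almost every $t$,*
$$|V_m'(t)-L_m(t)|\le C\delta^{3/2}.$$

*Proof.* **Derivative.** The curve $t\mapsto\alpha^t$ is Lipschitz in total variation, so $V_m$ is Lipschitz. Fix an interior point $t$ where $V_m$ is differentiable, and let $\zeta=\frac12|x|^2-\varphi_m$ be computed at $t$.

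For finite $m$, expanding the product measure $(\alpha^{t'})^{\otimes m}$ gives
$$V_m(t')-V_m(t)=\int\zeta\,d(\alpha^{t'}-\alpha^t)+o(|t'-t|).$$
For $m=\infty$, Kantorovich duality shows that the left side is at least the integral, for $t'$ on either side of $t$. The integral is differentiable in $t'$ because $\zeta$ is Lipschitz on $\Omega$. In both cases,
$$V_m'(t)=\sum_i\theta_i\int w(p_i)\cdot(x-T_m(x))\,b_i^t(x)\,d\alpha_0 .$$
Insert (6), and use $\int b_i^t=0$ and $s_0=1$ on $Q$. Replacing $w(p_i)$ by $w(x)$ costs at most $C\varepsilon\int|\xi_m|d\alpha_0\le C\delta^2$. We obtain
$$V_m'(t)=\int w\cdot\xi_m\,d\alpha_0-\int w\cdot\xi_m\,d\alpha^t+O(\delta^2). \tag{7}$$

**Gradient structure.** Both $T_m$ and $T_0$ are gradients. Applying (4) to their difference gives
$$\int w\cdot\xi_m\,d\alpha_0=-\int w_1(s_m-s_0)\,d\alpha_0. \tag{8}$$

**Exact marginals.** Under $\pi_m$ we have $x\sim\alpha^t$, $z\sim\tilde\beta$ and $s=s_0(z)$ almost surely. The bumps annihilate $v_+$, by the mean value property. Hence
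$$\int\big[v_s(z)-v_{s_0(x)}(x)\big]d\pi_m=0 .$$
By Taylor's formula, the integrand equals
$$\tfrac12(s-s_0(x))(v_+-v_-)(x)+w(x)\cdot\xi+O\big(|\xi|^2+|\xi||s-s_0(x)|\big).$$
The remainder integrates to $O(\delta^{3/2})$, by (5) and Cauchy–Schwarz. In the integral of the first term, (6) lets us replace $\alpha^t$ by $\alpha_0$ at a cost $O(\delta^2)$. Thus
$$\int w\cdot\xi_m\,d\alpha^t=-\int\tfrac12(v_+-v_-)(s_m-s_0)\,d\alpha_0+O(\delta^{3/2}). \tag{9}$$
Substituting (8) and (9) in (7) proves the lemma. ∎

### B.4 Proof of Theorem 2

Let $h=m^{-1/d}$ and $\varepsilon=\lambda h$. The constant $\lambda\le1$ is fixed below, and until then no constant depends on it. Take $\theta_i'=\theta_i=\pm\eta$, with independent fair signs. By Lemma 3, for every choice of signs,
$$V_\infty(2\varepsilon)-V_\infty(0)\ge c_0\varepsilon^2. \tag{10}$$

**The minibatch cost barely changes.** Let $\bar V_m(t)$ be the average of $V_m(t)$ over the signs. Let $V_m^\circ$ be the value of $V_m$ without bumps. Theorem 1 gives $V_m^\circ\le Ch^2$.

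Draw the signs, then $m$ points from $\alpha^t$ and $m$ points from $\tilde\beta$. Label each point by the cube $Q_i$ that contains it, or as lying outside all cubes. The labels have the same law as for uniform points and are independent of the signs.

Given the labels, different cubes are independent and the outside points are uniform. A point that is alone in its cube is also uniform there, because the sign is centered. We can therefore couple this sample with $2m$ independent uniform points so that only points sharing a cube are moved. Each point moves with probability at most $Cm\varepsilon^d=C\lambda^d$, and it stays in its cube.

Such moves preserve $s$ and $s_0$. They change $\sqrt\Gamma$ by at most $C\varepsilon$, since $\sqrt{x_1}$ is Lipschitz on $Q$. Apply the optimal permutation of either sample to the other. Minkowski's inequality gives
$$\big|\bar V_m(t)^{1/2}-(V_m^\circ)^{1/2}\big|\le C\varepsilon\lambda^{d/2}.$$
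It follows that
$$|\bar V_m(2\varepsilon)-\bar V_m(0)|\le Ch\varepsilon\lambda^{d/2}=C\lambda^{d/2-1}\varepsilon^2 .$$
As $d\ge3$, we can fix $\lambda$ so that this is at most $c_0\varepsilon^2/2$.

**The two cuts differ.** By (10), for some choice of signs, $V_\infty-V_m$ increases by at least $c_0\varepsilon^2/2$ over $[0,2\varepsilon]$. Its derivative is then at least $c_0\varepsilon/4$ on a set of positive measure. For large $m$, Lemma 4 gives a $t$ with $L_\infty(t)-L_m(t)\ge ch$.

Fix this $t$ and put $\Delta=s_m-s_\infty$. Since $G$ is bounded, and by (5),
$$\int|\Delta|\,d\alpha_0\ge c_1h,\qquad\int|x_1||\Delta|\,d\alpha_0\le Ch^2 .$$
For a large constant $K$, the slab $\{|x_1|\le Kh\}$ therefore carries at least $c_1h/2$ of the first integral. This slab has mass $Kh$, so Cauchy–Schwarz gives $\int\Delta^2d\alpha_0\ge ch$.

Finally, $T_m-T=\Delta e_1+\xi_m-\xi_\infty$, and the last two terms have $L^2$ norm $O(h)$. Hence $\int|T_m-T|^2d\alpha^t\ge ch$ for large $m$. ∎

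### B.5 Proof of Theorem 3

We use priors with matching moments, following Lepski et al. [1999]. Niles-Weed and Rigollet [2022] applied this method to Wasserstein distances.

Take $\theta_i=\theta_*:=\eta/2$ for all $i$, and $\theta_i'=\theta_*+\tau_i$. Lemma 3 becomes
$$V_\infty(2\varepsilon)-V_\infty(0)=\varepsilon^{d+2}\sum_iI(\tau_i), \tag{11}$$
where $I(\tau)=\Phi(\theta_*,0)+\Phi(0,\theta_*+\tau)-\Phi(\theta_*,\theta_*+\tau)$.

**Lemma 5.** *There is $\tau_0\in(0,\eta/4]$ with the following property. For all large $\ell$, there are finitely supported probability measures $P_0,P_1$ on $[-\tau_0,\tau_0]$ with equal moments up to order $\ell$ and with $|\int I\,d(P_1-P_0)|\ge c\ell^{-3}$.*

*Proof.* Using oriented integrals, define
$$F(\theta,\theta')=\int_0^{u_\theta}(q_\theta^--q_{\theta'}^-)^2+\int_{u_\theta}^{u_{\theta'}}(q_\theta^+-q_{\theta'}^-)^2+\int_{u_{\theta'}}^1(q_\theta^+-q_{\theta'}^+)^2 .$$
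Then $\Phi(\theta,\theta')$ equals $c_dF(\theta,\theta')$ if $\theta\le\theta'$, and $c_dF(\theta',\theta)$ otherwise.

The function $F$ is real analytic near $(0,\theta_*)$ and near $(\theta_*,\theta_*)$. Indeed, the first integral is an analytic function times $u_\theta^{1+2/d}$, and the other two have analytic integrands and endpoints. Expanding the squares near $(\theta_*,\theta_*)$ gives
$$F(\theta,\theta')-F(\theta',\theta)=2\int_{u_\theta}^{u_{\theta'}}(q_\theta^+-q_\theta^-)(q_{\theta'}^+-q_{\theta'}^-)\,du .$$
The difference $q_\theta^+-q_\theta^-$ vanishes at $u_\theta$, with derivative
$$k(\theta)=\frac{2^{1-1/d}}d\Big(\frac1{1-\theta}-\frac1{1+\theta}\Big).$$
For $\theta=\theta_*$ and $\theta'=\theta_*+\tau$, we therefore have
$$F(\theta,\theta')-F(\theta',\theta)=-\frac{k(\theta_*)^2}{24}\,\tau^3+O(\tau^4),\qquad k(\theta_*)\ne0 .$$
So near zero, $I(\tau)=H_0(\tau)+|\tau|^3H_1(\tau)$ with $H_0,H_1$ analytic and $H_1(0)\ne0$.

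Choose $\tau_0$ so that $H_0$ and $1/H_1$ are holomorphic near the closed disc of radius $2\tau_0$. Their Taylor polynomials of degree $\ell$ have error at most $C2^{-\ell}$ on $[-\tau_0,\tau_0]$. Let $e_\ell$ be the error of best uniform approximation of $I$ by polynomials of degree $\ell$ on this interval. Then $|\tau|^3=(I-H_0)/H_1$ is within $C(e_\ell+2^{-\ell})$ of a polynomial of degree $2\ell$.

By Bernstein [1938], the best uniform approximation of $|\tau|^3$ on $[-1,1]$ in degree $\ell$ has error of order $\ell^{-3}$. Hence $e_\ell\ge c\ell^{-3}$ for large $\ell$.

By Chebyshev's alternation theorem, some signed measure on $\ell+2$ points, of total variation one, annihilates polynomials of degree $\ell$ and integrates $I$ to $e_\ell$. Take $P_1$ and $P_0$ to be twice its positive and negative parts. ∎

Now set $\varepsilon=n^{-1/d}$ and $\ell=\lceil\log n\rceil$. Under prior $j\in\{0,1\}$, draw the $\tau_i$ independently from $P_j$. Write $\mathbb E_j$ for expectation over this prior and the sample.

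**The priors move the cut differently.** By (11) and Lemma 5, the function $t\mapsto\mathbb E_1V_\infty(t)-\mathbb E_0V_\infty(t)$ changes by at least $c\varepsilon^2\ell^{-3}$ over $[0,2\varepsilon]$. The priors have finite support, so for almost every $t$, Lemma 4 holds for all configurations at once. Thus, for large $n$, some $t$ satisfies
$$|\mathbb E_1L_\infty(t)-\mathbb E_0L_\infty(t)|\ge c\varepsilon\ell^{-3}-C\varepsilon^{3/2}\ge c_2\varepsilon\ell^{-3}. \tag{12}$$
Fix this $t$ and let $\alpha=\alpha^t$. This source does not depend on the $\tau_i$.

**The priors are indistinguishable.** Sampling $\beta$ is equivalent to sampling $\tilde\beta$. There are at most $n$ balls $B(p_i,\varepsilon)$. Each has mass at most $1/n$, and this mass does not depend on $\tau_i$. For large $n$, the probability that some ball receives more than $\ell$ points is at most $n/(\ell+1)!\le1/n$.

Outside this event, the likelihood is a product over $i$ of polynomials in $\tau_i$, each of degree at most $\ell$. Its averages under the two priors coincide. The two laws of the sample are therefore within $1/n$ in total variation.

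**Reduction to the map.** Given an estimator $\hat T$, let $\hat s\in\{-1,1\}$ be the sign of its first coordinate, and put $\hat L=\int G(\hat s-s_0)d\alpha_0$. Since $|\hat L|\le C$,
$$|\mathbb E_1\hat L-\mathbb E_0\hat L|\le C/n .$$
The first coordinate of $T$ has sign $s_\infty$ and absolute value at least one. Hence $|\hat s-s_\infty|\le2|\hat T-T|^2$ almost everywhere, and
$$|\hat L-L_\infty(t)|\le C\int|\hat T-T|^2d\alpha .$$
Combining these two bounds with (12) gives
$$c_2\,\varepsilon\ell^{-3}\le\frac Cn+C\sum_{j=0}^1\mathbb E_j\int|\hat T-T|^2d\alpha .$$
Since $1/n=o(\varepsilon\ell^{-3})$, the risk is at least $c\,n^{-1/d}(\log n)^{-3}$ for some target in the support of one of the priors. ∎

Corollary 1 follows from Theorem 3, Theorem 1 and (1).
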